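\documentclass{article}
\usepackage{amsmath,amsfonts,amsthm}
\usepackage{times,fullpage}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\T}{{\sf T}}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\zero}{\mathbf{0}}

\title{On the worst-case accuracy of the gradient method\\
with exact line search in terms of the initial distance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
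\maketitle

\begin{abstract}
De Klerk, Glineur and Taylor proved that, on $L$-smooth, $\mu$-strongly convex functions, a gradient step with exact line search multiplies the objective gap by at most $\rho^2$, where $\rho=(L-\mu)/(L+\mu)$. We determine how far this can be improved when the starting point lies within distance $R$ of the minimizer. As $\mu/L\to0$, uniformly in $N\ge2$, the worst-case gap after $N$ iterations is
\[
(1+o(1))\,\frac{1-\sqrt{1-\rho^{2N}}}{(1+\sqrt5)^2}\,LR^2 .
\]
The lower bound comes from non-quadratic functions of two variables. It exceeds both the worst case over quadratics and the guarantee of a simple predetermined step schedule by a factor of order at least $\min\{N,L/\mu\}$.

We also find the asymptotic value of the semidefinite relaxation used by those authors, and show that it overestimates this worst case by the factor $1+\sqrt{1-\rho^{2N}}+o(1)$. Finally, for search directions with a fixed relative error, we obtain the sharp constant in unrestricted dimension as $\mu/L\to0$ and $N\to\infty$.
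\end{abstract}

\section{Introduction}

Guarantees for first-order methods are most often stated as a bound on the objective gap in terms of the distance from the starting point to a minimizer. For the gradient method with fixed steps, tight bounds of this kind go back to Drori and Teboulle \cite{DT14}. For the version with exact line search, the tight bound of de Klerk, Glineur and Taylor \cite{dKGT17} is of a different kind, since it compares the final gap with the initial gap.

In this paper we find the worst case of exact line search in terms of the initial distance, asymptotically for ill-conditioned problems. The function class is the usual one.

\begin{definition}
For $0\le\mu<L$, the class $\cF_{\mu,L}(\R^n)$ consists of the differentiable functions $f:\R^n\to\R$ such that $\nabla f$ is $L$-Lipschitz and $f-\frac\mu2\norm{\cdot}^2$ is convex, in the Euclidean norm. We write
\[
\kappa=\frac\mu L,\qquad \rho=\frac{1-\kappa}{1+\kappa},
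\]
and assume $\mu>0$ unless stated otherwise. The minimizer of $f$ is $\bx_*$, and $f_*=f(\bx_*)$.
\end{definition}

The method under study is the following.

\begin{center}
\fbox{\parbox{0.75\textwidth}{\small
\textbf{Gradient method with exact line search}\\[3pt]
\textbf{Input:} $f\in\cF_{\mu,L}(\R^n)$ and $\bx_0\in\R^n$.\\[3pt]
\textbf{for} $k=0,1,\ldots$\\[3pt]
\hspace*{1cm} let $\bx_{k+1}$ minimize $f$ over $\{\bx_k-\gamma\nabla f(\bx_k):\gamma\in\R\}$.
}}
\end{center}

Define
\begin{equation}\label{eq:W}
W_N(\kappa)=\sup\frac{f(\bx_N)-f_*}{L\norm{\bx_0-\bx_*}^2},
\end{equation}
where the supremum is over all $n$, all $f\in\cF_{\mu,L}(\R^n)$ and all $\bx_0\ne\bx_*$. By scaling, it depends on $\mu$ and $L$ only through $\kappa$. According to \cite[Theorem 1.2]{dKGT17}, every iteration multiplies the gap by at most $\rho^2$. Hence
\begin{equation}\label{eq:known}
W_N(\kappa)\le\tfrac12\rho^{2N}.
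\end{equation}
This bound promises almost no progress while $N\ll1/\kappa$. The fixed step $1/L$ achieves the ratio $1/(4N+2)$ for every $\kappa$ \cite{DT14}, so one might expect \eqref{eq:known} to be very pessimistic. Our main result shows that only its constant can be improved, and by how much.

\begin{theorem}\label{th:main}
Let $c_0=(1+\sqrt5)^{-2}\approx0.0955$. As $\kappa\to0$,
\[
W_N(\kappa)=(1+o(1))\,c_0\left(1-\sqrt{1-\rho^{2N}}\right),
\]
where the $o(1)$ term is uniform in $N\ge2$. The same holds if the dimension in \eqref{eq:W} is fixed at any $n\ge2$.
\end{theorem}

Thus the best constant in front of $\rho^{2N}$ decreases from $c_0$ for $N\ll1/\kappa$ to $c_0/2$ for $N\gg1/\kappa$. Two consequences follow quickly.

\begin{corollary}\label{cor:main}
\begin{enumerate}
\item There is an absolute constant $c>0$ such that $c\rho^{2N}\le W_N(\kappa)\le\frac12\rho^{2N}$ for all $\kappa\in(0,1)$ and $N\ge2$.
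\item Fix $\alpha\in(0,1)$. As $\kappa\to0$, the smallest $N$ with $W_N(\kappa)\le\alpha c_0$ is
\[
\frac{1+o(1)}{4\kappa}\,\log\frac1{\alpha(2-\alpha)} .
\]
\end{enumerate}
\end{corollary}

\begin{proof}
For small $\kappa$, the first claim follows from $1-\sqrt{1-q}\ge q/2$. For the remaining $\kappa$, use the quadratic of \cite[Example 1.3]{dKGT17}. Its gap is multiplied by exactly $\rho^2$ in every iteration, so $W_N(\kappa)\ge\frac\kappa2\rho^{2N}$. For the second claim, note that $W_N$ is nonincreasing in $N$ and that $\rho^{2N}\to e^{-t}$ when $4\kappa N\to t$.
\end{proof}

In the measure used in \cite{dKGT17}, quadratics are worst-case functions, and exact line search ties with the step $2/(L+\mu)$. In the measure \eqref{eq:W}, quadratics are easier than general functions by a factor of order at least $\min\{N,1/\kappa\}$, and a schedule of two predetermined step lengths is better than exact line search by such a factor (Section~\ref{sec:remarks}). The semidefinite relaxation of \cite{dKGT17} also ceases to be exact (Theorem~\ref{th:sdp}). Section~\ref{sec:noisy} treats the noisy method of \cite{dKGT17}.

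The analysis in \cite{dKGT17} has been extended to the proximal gradient method \cite{THG18}, and to one-step bounds on the gradient norm and on the distance to the minimizer \cite{dKGT20}. Drori and Taylor \cite{DT20} analyse searches over the span of all past gradients. To our knowledge, even the order of magnitude of $W_N(\kappa)$ has not been determined in this literature. Recent lower bounds for the gradient method, such as \cite{LY26}, concern predetermined steps and do not cover line searches.

The closest negative results that we know of concern larger function classes. Bolte and Pauwels \cite{BP22} construct a smooth convex function of two variables on which the iterates of exact line search are bounded but do not converge. Goujaud, Taylor and Dieuleveut \cite[Theorem D.2]{GTD22} show that exact line search has no convergence guarantee on possibly nonsmooth convex functions with a quadratic upper bound. For coordinate methods, the difference between bounding the initial distance and bounding the distances of all iterates is discussed in \cite{KHG22}.

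\section{Background results}

From now on we normalize $L=1$, $\bx_*=\zero$ and $f_*=0$, so that $\kappa=\mu$. We write $f_k=f(\bx_k)$, $\bg_k=\nabla f(\bx_k)$ and $[t]_+=\max\{t,0\}$. We will use the standard inequalities
\begin{equation}\label{eq:standard}
2\mu f_k\le\norm{\bg_k}^2\le2f_k\le\norm{\bx_k}^2 .
\end{equation}

\subsection{Properties of exact line search}

Let $0\le\varepsilon<1$. The \emph{noisy method} of \cite{dKGT17} selects any $\bd_k$ with $\norm{\bd_k+\bg_k}\le\varepsilon\norm{\bg_k}$, and lets $\bx_{k+1}$ minimize $f$ on $\bx_k+\R\bd_k$. For $\varepsilon=0$ it is the method of the introduction. By convexity, a point $\bx_{k+1}$ of this line is the minimizer exactly when $\bg_{k+1}^\T\bd_k=0$. Therefore
\begin{equation}\label{eq:noisyrel}
\bg_{k+1}^\T(\bx_{k+1}-\bx_k)=0,\qquad
\bg_k^\T\bg_{k+1}\le\varepsilon\norm{\bg_k}\norm{\bg_{k+1}} .
\end{equation}
For $\varepsilon=0$ we have
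\begin{equation}\label{eq:orth}
\bg_{k+1}^\T(\bx_{k+1}-\bx_k)=0,\qquad \bg_k^\T\bg_{k+1}=0 .
\end{equation}

\begin{theorem}[{\cite[Theorems 1.2 and 5.1, Section 4.1]{dKGT17}}]\label{th:rate}
Let $f\in\cF_{\mu,1}(\R^n)$, $\kappa_\varepsilon=\kappa\frac{1-\varepsilon}{1+\varepsilon}$ and $\rho_\varepsilon=\frac{1-\kappa_\varepsilon}{1+\kappa_\varepsilon}$. The iterates of the noisy method satisfy $f_{k+1}\le\rho_\varepsilon^2f_k$. Moreover, any two points obeying \eqref{eq:orth} satisfy $f_{k+1}\le\rho^2f_k$.
\end{theorem}

\subsection{Smooth strongly convex interpolation}

Our examples are specified by finitely many values and gradients. The next theorem turns such data into functions.

\begin{theorem}[\cite{THG17}]\label{th:interp}
Let $0\le\mu<1$, and let finitely many triples $(\bx_k,f_k,\bg_k)\in\R^n\times\R\times\R^n$ be given. There is an $f\in\cF_{\mu,1}(\R^n)$ with $f(\bx_k)=f_k$ and $\nabla f(\bx_k)=\bg_k$ for all $k$ if and only if
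\[
S_{jk}:=f_j-f_k-\bg_k^\T(\bx_j-\bx_k)-\frac\mu2\norm{\bx_j-\bx_k}^2
-\frac{\norm{\bg_j-\bg_k-\mu(\bx_j-\bx_k)}^2}{2(1-\mu)}\ \ge\ 0
\]
for all $j\neq k$.
\end{theorem}

Since $\cF_{\mu,1}\subset\cF_{0,1}$, every function in our class also satisfies
\begin{equation}\label{eq:convex}
f_j\ge f_k+\bg_k^\T(\bx_j-\bx_k)+\tfrac12\norm{\bg_j-\bg_k}^2 .
\end{equation}
Adding the same inequality with $j$ and $k$ exchanged gives
\begin{equation}\label{eq:coco}
(\bg_j-\bg_k)^\T(\bx_j-\bx_k)\ge\norm{\bg_j-\bg_k}^2 .
\end{equation}

\section{A performance estimation problem with a distance constraint}

\subsection{The semidefinite relaxation}

The performance estimation problem of \cite[Section 3.2]{dKGT17} keeps the relations \eqref{eq:orth} and drops the requirement that each step be parallel to the gradient. With a bound on the initial distance in place of the bound on the initial gap, it reads
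\[
U_N(\kappa)=\sup\bigl\{f_N:\ f\in\cF_{\mu,1}(\R^n),\ \norm{\bx_0}\le1,\ \eqref{eq:orth}\text{ holds for }0\le k<N\bigr\}.
\]
Here $n$ and $\bx_0,\ldots,\bx_N$ are free, and $f$ is normalized as above. By Theorem~\ref{th:interp}, this is a semidefinite program in the values $f_k$ and the Gram matrix of the $\bx_k$ and $\bg_k$. Clearly $W_N\le U_N$.

\begin{theorem}\label{th:sdp}
For all $\kappa\in(0,1)$ and $N\ge2$ one has $U_N(\kappa)\le c_0\rho^{2N-4}$. As $\kappa\to0$, uniformly in $N\ge2$,
\[
U_N(\kappa)=(1+o(1))\,c_0\rho^{2N}
\qquad\text{and}\qquad
\frac{U_N(\kappa)}{W_N(\kappa)}=1+\sqrt{1-\rho^{2N}}+o(1).
\]
\end{theorem}

The upper bound is proved in the next subsection and the lower bound in Section~\ref{sec:drift}. The formula for the ratio then follows from Theorem~\ref{th:main}.

\subsection{The first iteration}

All our constants come from one planar problem. For $0\le\varepsilon<1$ put $\sigma=\sqrt{1-\varepsilon^2}$, $\beta=(1+\sigma)/2$, and
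\begin{equation}\label{eq:c}
\psi_\varepsilon(z)=\frac{z^2(1-\beta z^2)}{1+\sigma^{-2}\,[2z-\varepsilon(1+z^2)]_+^2},
\qquad
c_\varepsilon=\max_{0\le z\le1}\psi_\varepsilon(z).
\end{equation}
The constant $c_\varepsilon$ is continuous in $\varepsilon$. The function $\psi_0(z)=z^2(1-z^2)/(1+4z^2)$ is maximal at $z^2=1/(1+\sqrt5)$, where it equals $z^4$. So the notation agrees with Theorem~\ref{th:main}.

\begin{lemma}\label{lem:first}
Let $a\ge b>0$. If the vectors $\bp,\bg_0,\bg_1$ satisfy
\begin{equation}\label{eq:first}
\norm{\bg_1}=b,\qquad
\bg_0^\T\bg_1\le\varepsilon b\norm{\bg_0},\qquad
\bg_1^\T\bp\ge a^2,\qquad
\bg_0^\T(\bp+\bg_1)\ge a^2+\norm{\bg_0}^2,
\end{equation}
then $a^2-\beta b^2\le\psi_\varepsilon(b/a)\norm{\bp}^2$.

Conversely, let $\bg_0=a\bu_0$ and $\bg_1=b\bu_1$, for unit vectors with $\bu_0^\T\bu_1=\varepsilon$. Then some $\bp$ in their span satisfies \eqref{eq:first} and $a^2-\beta b^2=\psi_\varepsilon(b/a)\norm{\bp}^2$.
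\end{lemma}

\begin{proof}
Put $r_0=a^2/b$ and $y_0=[2a-\varepsilon(r_0+b)]_+/\sigma$. Then
\[
\psi_\varepsilon(b/a)(r_0^2+y_0^2)=a^2-\beta b^2,\qquad \varepsilon y_0\le\sigma r_0,
\]
where the inequality follows from $(a-\varepsilon b)^2\ge0$. For the converse, take $\bp=r_0\bu_1+y_0(\bu_0-\varepsilon\bu_1)/\sigma$.

For the first claim we must show that $\norm{\bp}^2\ge r_0^2+y_0^2$. Write $\norm{\bp}^2=r^2+y^2$ with $r=\bg_1^\T\bp/b\ge r_0$ and $y\ge0$. We may assume $y<y_0$. The last condition in \eqref{eq:first} forces $\bg_0\ne\zero$. If $\xi\le\varepsilon$ is the cosine of the angle between $\bg_0$ and $\bg_1$, that condition gives
\[
\xi(r+b)+\sqrt{1-\xi^2}\,y\ \ge\ a^2/\norm{\bg_0}+\norm{\bg_0}\ \ge\ 2a .
\]
The left side is concave in $\xi$, and its derivative at $\varepsilon$ is $r+b-\varepsilon y/\sigma\ge0$. So the inequality also holds with $\xi=\varepsilon$, which means that $\varepsilon(r-r_0)+\sigma(y-y_0)\ge0$. Therefore
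\[
r^2+y^2-r_0^2-y_0^2\ge2r_0(r-r_0)+2y_0(y-y_0)\ge2(r-r_0)(r_0-\varepsilon y_0/\sigma)\ge0 .\qedhere
\]
\end{proof}

Suppose that \eqref{eq:noisyrel} holds for $k=0$, and put $b=\norm{\bg_1}$ and $a^2=f_1+b^2/2\ge b^2$. By \eqref{eq:convex},
\[
\bg_1^\T\bx_0=\bg_1^\T\bx_1\ge a^2,\qquad
\bg_0^\T\bx_0\ge f_0+\tfrac12\norm{\bg_0}^2,\qquad
f_0\ge f_1+\tfrac12\norm{\bg_0-\bg_1}^2 .
\]
Thus \eqref{eq:first} holds with $\bp=\bx_0$. The case $b=0$ being trivial, we obtain
\begin{equation}\label{eq:opening}
f_1-\tfrac\sigma2\norm{\bg_1}^2\le c_\varepsilon\norm{\bx_0}^2 .
\end{equation}
If \eqref{eq:orth} holds for $k=0,1$, then \eqref{eq:convex} and \eqref{eq:opening} give
\begin{equation}\label{eq:f2}
f_2\le f_1-\tfrac12\norm{\bg_1}^2\le c_0\norm{\bx_0}^2 .
\end{equation}
With Theorem~\ref{th:rate}, this proves $U_N(\kappa)\le c_0\rho^{2N-4}$.

\subsection{Interpolation along long steps}

Both of our examples start at distance of order $1$ from the minimizer. They use $M$ long steps to reach distance of order $1/\sqrt\mu$, and then zigzag slowly back as on an explicit function $Q$. The following lemma joins the two phases. Prescribing the vertices of a polygon together with normals is also the idea behind the examples of \cite{BP22}. Here we need Theorem~\ref{th:interp} to control $\mu$ and $L$.

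Fix $M\ge2$, a number $\varphi_M$, and vectors $\bp$, $\bg_0,\ldots,\bg_{M-1}$ and $\bX_0=\zero,\bX_1,\ldots,\bX_M$ in $\R^n$, all independent of $\mu$. Define
\begin{equation}\label{eq:phi}
\varphi_k=\varphi_{k+1}+\tfrac12\norm{\bX_k-\bX_{k+1}}^2+\tfrac12\norm{\bg_k-\bg_{k+1}}^2\qquad(0\le k<M),
\end{equation}
where $\bg_M$ is read as $\zero$. For each small $\mu>0$, let $Q\in\cF_{\mu,1}(\R^n)$ satisfy $\min Q=Q(\zero)=0$, and let $\bx_0,\ldots,\bx_M,\ldots$ be a finite or infinite sequence. Put $T=\{\zero\}\cup\{\bx_k:k\ge M\}$.

\begin{lemma}\label{lem:glue}
Assume the following, where limits are taken as $\mu\to0$ and are uniform in $\bx\in T$.
\begin{itemize}
\item[(i)] $\bg_k^\T(\bX_k-\bX_j)>0$ whenever $k<M$, $j\le M$ and $j\notin\{k-1,k\}$.
\item[(ii)] $\bg_k^\T\bp>\varphi_k+\frac12\norm{\bX_k}^2+\frac12\norm{\bg_k}^2$ for $k=0,1$.
\item[(iii)] $\bx_0\to\bp$; \ $\sqrt\mu\,\bx_k\to\bX_k$ for $k\le M$; \ and $\bg_k^\T(\bx_k-\bx_{k-1})=0$ for $1\le k<M$.
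\item[(iv)] Each $\bx\in T$ satisfies $\nabla Q(\bx)=o(1)$, and $\bx=t\bx_M+o(1)$ for some $t\in[0,1]$.
\item[(v)] For $\bx\in T$ and $j<M$,
\[
Q(\bx)+\nabla Q(\bx)^\T(\bx_j-\bx)+\tfrac\mu2\norm{\bx_j-\bx}^2\le\varphi_j-\tfrac12\norm{\bg_j}^2+o(1).
\]
\end{itemize}
Then there is a $\mu_0>0$ with the following property. For every $\mu\le\mu_0$ and every index $N\ge M$ of the sequence, some $f\in\cF_{\mu,1}(\R^n)$ has $\nabla f(\bx_k)=\bg_k$ for $k<M$, and has the same values and gradients as $Q$ at $\zero,\bx_M,\ldots,\bx_N$.
\end{lemma}

\begin{proof}
For $k<M$ put $f_k=\varphi_k+(M-k)\eta$, where $\eta>0$ is so small that (ii) still holds with $f_k$ in place of $\varphi_k$. On $T$ use the values and gradients of $Q$. All points are $O(1/\sqrt\mu)$ and all gradients are bounded, so the last fraction in $S_{jk}$ equals $\frac12\norm{\bg_j-\bg_k}^2+o(1)$. We check that $S_{jk}\ge0$ in four cases.

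If both points are in $T$, this holds because $Q\in\cF_{\mu,1}(\R^n)$.

If $j<M$ and $\bx_k\in T$, then $S_{jk}\ge\eta-o(1)$ by (iv) and (v).

If $j,k<M$, then either $j=k-1$ and $S_{jk}=\eta+o(1)$ by (iii) and \eqref{eq:phi}, or $S_{jk}\to+\infty$ by (i) and (iii).

Finally, let $k<M$ and $\bx_j=t\bx_M+o(1)\in T$. Since $f_j\ge0$ and the squared norm is convex,
\[
S_{jk}\ge(1-t)\Bigl[\bg_k^\T\bx_k-f_k-\tfrac12\norm{\bX_k}^2-\tfrac12\norm{\bg_k}^2\Bigr]
+t\Bigl[\bg_k^\T(\bx_k-\bx_M)-O(1)\Bigr]-o(1).
\]
The second bracket tends to $+\infty$ by (i). For $k\ge2$ so does the first, by (i) with $j=0$. For $k=0,1$ we have $\bg_k^\T\bx_k=\bg_k^\T\bx_0$, so the first bracket has a positive limit by (ii).

All estimates are uniform on $T$. Theorem~\ref{th:interp} therefore applies for all $\mu$ below a threshold that does not depend on $N$.
\end{proof}

\section{Proof of Theorem \ref{th:main}}

Throughout this section, $q=\rho^{2N}$.

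\subsection{The lower bound}

We construct the example in the plane. For $n>2$, add $\frac\mu2$ times the squared norm of the remaining coordinates.

\paragraph{The slow phase.}
Fix $s\in[0,1)$ and $\eta>0$. Put $\nu=\sqrt\mu$, $\bv=(1,1)^\T$, $\bw=(1,-1)^\T$, and
\[
\widetilde Q(\bz)=\frac\mu4(\bv^\T\bz)^2+\frac14(\bw^\T\bz)^2+\frac{1-\mu}4\Bigl[\frac{2s}\nu-\bv^\T\bz\Bigr]_+^2 .
\]
For $s=0$ the iterates below form the classical zigzag of \cite[Example 1.3]{dKGT17}. The last term raises the curvature near the minimizer, as in the piecewise quadratic examples for fixed steps in \cite{THG17}.

The function $\widetilde Q$ belongs to $\cF_{\mu,1}(\R^2)$. Its minimum is $(1-\mu)s^2$, attained at $\bz_*=(1-\mu)s\bv/\nu$. For the integers $i\ge0$ with $\rho^i\ge s$, let $\bz_i=\rho^i\bigl(\bv/\nu+(-1)^i\nu\bw\bigr)$. The last term of $\widetilde Q$ vanishes at these points, and
\[
\widetilde Q(\bz_i)=(1+\mu)\rho^{2i},\qquad
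\nabla\widetilde Q(\bz_i)=\nu\rho^i\bigl(\bv+(-1)^i\bw\bigr),\qquad
\bz_{i+1}=\bz_i-\tfrac2{1+\mu}\nabla\widetilde Q(\bz_i).
\]
In the standard basis, the gradient is $2\nu\rho^i\be_1$ for even $i$ and $2\nu\rho^i\be_2$ for odd $i$. Set $Q(\bx)=\widetilde Q(\bx+\bz_*)-\widetilde Q(\bz_*)$ and $\bx_{2+i}=\bz_i-\bz_*$.

\paragraph{The first two steps.}
Choose $a>b>0$ with $\psi_0(b/a)=c_0$ and $a^2-b^2=2(1-s)(1+\eta)$. Let $\bg_0=-a\be_1$ and $\bg_1=-b\be_2$. Lemma~\ref{lem:first} provides $\bp$ with
\[
\bg_1^\T\bp\ge a^2,\qquad \bg_0^\T\bp\ge2a^2,\qquad \norm{\bp}^2=2(1-s)(1+\eta)/c_0 .
\]
Let $\bx_0=\bp$, and let $\bx_1$ have the first coordinate of $\bx_2$ and the second coordinate of $\bx_0$.

We apply Lemma~\ref{lem:glue} with $M=2$, $\bX_1=(1-s)\be_1$, $\bX_2=(1-s)\bv$ and $\varphi_2=1-s^2$. Then
\[
\varphi_1=1-s^2+\tfrac12(1-s)^2+\tfrac12b^2,\qquad \varphi_0=2(1-s)+b^2+\tfrac12a^2 .
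\]
Conditions (i), (iii) and (iv) are immediate. The right sides in (ii) are $2(1-s)+b^2+a^2<2a^2$ for $k=0$ and $2(1-s)+b^2<a^2$ for $k=1$, so (ii) holds.

For (v), let $\bx=\bx_{2+i}$ and $r=\rho^i\in[s,1]$. Up to $o(1)$, we have $\nu(\bx_0-\bx)=(s-r,s-r)^\T$ and $\nu(\bx_1-\bx)=(1-r,s-r)^\T$. Hence, up to $o(1)$, the left side of (v) for $j=0$ is
\[
r^2-s^2-2r(r-s)+(r-s)^2=0,
\]
and for $j=1$ it is at most
\[
r^2-s^2+2r(1-r)+\tfrac12(1-r)^2+\tfrac12(r-s)^2=r(1-s)+\tfrac12(1-s^2)\le\varphi_1-\tfrac12b^2 .
\]
For $\bx=\zero$ the two limits are $0$ and $\frac12(1-s)^2$. So (v) holds.

\paragraph{Conclusion.}
Let $f$ be given by Lemma~\ref{lem:glue}. Every step of the sequence is parallel to the current gradient and orthogonal to the next one. The $\bx_k$ are therefore the iterates of exact line search on $f$, and $f_N\ge q-s^2$. Thus, for $\mu\le\mu_0(s,\eta)$ and all $N\ge2$,
\begin{equation}\label{eq:lower}
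W_N(\kappa)\ge\frac{c_0}{1+\eta}\cdot\frac{q-s^2}{2(1-s)} .
\end{equation}
(If $\rho^{N-2}<s$, then $\bx_N$ has not been defined, but the right side is negative.)

It remains to choose $s$ from a finite set, so that the threshold on $\mu$ is uniform in $N$. Let $\bar s=1-\sqrt{1-q}$. Then
\[
\frac{q-s^2}{2(1-s)}=\bar s-\frac{(\bar s-s)^2}{2(1-s)} .
\]
Fix an integer $J\ge2$, and let $s$ be the largest element of $\{0,1/J,\ldots,1-1/J\}$ that does not exceed $\bar s$. We have $\bar s-s\le\min\{1/J,\bar s,1-s\}$ and $\max\{\bar s,1-s\}\ge\frac12$. Hence $(\bar s-s)^2\le2\bar s(1-s)/J$, and \eqref{eq:lower} gives
\[
W_N(\kappa)\ge\frac{1-1/J}{1+\eta}\,c_0\bar s
\]
for all $N\ge2$, once $\mu$ is small in terms of $J$ and $\eta$. This proves the lower bound.

\subsection{The upper bound}

Let $\norm{\bx_0}=1$. We may assume that $\bg_0,\ldots,\bg_N$ are nonzero. Write $\bx_{k+1}=\bx_k-\gamma_k\bg_k$, and define
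\[
F_k=(1-\mu)f_k,\qquad E_k=\tfrac\mu2\norm{\bx_k}^2,\qquad \Phi_k=F_k+E_k,\qquad
G_k=\tfrac12\bigl(\norm{\bg_k}^2+\norm{\bg_{k+1}}^2\bigr).
\]

\paragraph{One-step inequalities.}
Multiplying $S_{*k}\ge0$ and $S_{k,k+1}\ge0$ by $1-\mu$ and using \eqref{eq:orth}, we get
\begin{align}
\bg_k^\T\bx_k&\ge\Phi_k+\tfrac12\norm{\bg_k}^2,\label{eq:star}\\
F_k-F_{k+1}&\ge G_k+\tfrac\mu2\gamma_k^2\norm{\bg_k}^2-\mu\gamma_k\norm{\bg_k}^2 .\notag
\end{align}
Add the identity $E_k-E_{k+1}=\mu\gamma_k\bg_k^\T\bx_k-\frac\mu2\gamma_k^2\norm{\bg_k}^2$ to the second inequality. The terms in $\gamma_k^2$ cancel, and
\begin{equation}\label{eq:key}
\Phi_k-\Phi_{k+1}\ge G_k+\mu\gamma_k\bigl(\bg_k^\T\bx_k-\norm{\bg_k}^2\bigr).
\end{equation}
By \eqref{eq:coco}, $\bg_k^\T\bx_k\ge\norm{\bg_k}^2$ and $\gamma_k\ge2G_k/\norm{\bg_k}^2$. In particular $\Phi_k-\Phi_{k+1}\ge G_k$, so $\Phi_k\le\Phi_0\le\frac12$.

We can now strengthen \eqref{eq:f2}. Put $b=\norm{\bg_1}$ and $a^2=\Phi_1+b^2/2$, so that $a^2-b^2\ge\Phi_2\ge0$. By \eqref{eq:star} and $\Phi_0\ge\Phi_1+G_0$, the conditions \eqref{eq:first} hold with $\varepsilon=0$ and $\bp=\bx_0$. Hence
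\begin{equation}\label{eq:Phi2}
\Phi_2\le c_0 .
\end{equation}

Let $\ell_k=\log\norm{\bg_k}^2$. For every $\lambda\ge0$ we have
\begin{align}
F_k-F_{k+1}&\ge(1-\mu)G_k,\label{eq:I1}\\
\Phi_k-\Phi_{k+1}&\ge(1-\mu)G_k+\mu\Phi_k(2+\ell_{k+1}-\ell_k),\label{eq:I2}\\
G_k&\ge\mu\lambda(\Phi_k+\Phi_{k+1})-\mu\lambda^2E_k .\label{eq:I3}
\end{align}
Inequality \eqref{eq:I1} follows from \eqref{eq:convex}. For \eqref{eq:I2}, insert first the lower bound on $\gamma_k$ and then \eqref{eq:star} into \eqref{eq:key}, and use
\[
2G_k/\norm{\bg_k}^2=1+e^{\ell_{k+1}-\ell_k}\ge2+\ell_{k+1}-\ell_k .
\]
For \eqref{eq:I3}, expand $\frac12\norm{\bg_k+\bg_{k+1}-\mu\lambda\bx_k}^2\ge0$ and use \eqref{eq:orth} and \eqref{eq:star}.

\paragraph{The range $\delta\le q\le1-\delta$.}
Fix $\delta\in(0,\frac14)$. In this range $N=O(1/\mu)$; here and below, implied constants depend only on $\delta$. Let $s=1-\sqrt{1-q}$, so that $q=2s-s^2$. For $r\in[\sqrt q,1]$ define the nonnegative multipliers
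\begin{gather*}
P(r)=\frac{2(1-r)}{(r-s)^2},\qquad
B(r)=\frac{r^2-q}{r(r-s)^2},\qquad
\lambda(r)=\frac{2r}{r-s},\\
A(r)=P(r)+B(r)=\frac{2-r-s}{r(r-s)} .
\end{gather*}
Since $r-s\ge\sqrt q-s\ge s(1-s)$, these functions and their first two derivatives are $O(1)$. Direct computation gives
\begin{gather}
-rP'=\tfrac12A\lambda^2,\qquad -rA'=A\lambda+B,\label{eq:ode}\\
P(1)=0,\qquad B(1)=1,\qquad P(\sqrt q)=1/s,\qquad B(\sqrt q)=0 .\label{eq:bc}
\end{gather}
Let a subscript $k$ on a multiplier denote evaluation at $r=\rho^k$, and put
\[
V_k=P_kF_k+B_k\Phi_k=A_k\Phi_k-P_kE_k,\qquad D_k=\Phi_k-\Phi_{k+1}+\mu .
\]
Note that $G_k\le D_k$ and $\sum_{k<N}D_k=O(1)$. Also $E_{k+1}\ge E_k-D_k$, because $F_{k+1}\le F_k$.

The increment $V_{k+1}-V_k$ is the sum of two parts. By \eqref{eq:I1}--\eqref{eq:I3} with $\lambda=\lambda_k$, the first part satisfies
\begin{multline*}
P_k(F_{k+1}-F_k)+B_k(\Phi_{k+1}-\Phi_k)\\
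\le-\mu A_k(2\lambda_k\Phi_k-\lambda_k^2E_k)-\mu B_k\Phi_k(2+\ell_{k+1}-\ell_k)+O(\mu D_k).
\end{multline*}
By \eqref{eq:ode} and $\rho=1-2\mu+O(\mu^2)$, the second part satisfies
\[
(A_{k+1}-A_k)\Phi_{k+1}-(P_{k+1}-P_k)E_{k+1}
\le2\mu(A_k\lambda_k+B_k)\Phi_k-\mu A_k\lambda_k^2E_k+O(\mu D_k).
\]
Adding the two and summing over $k$ yields
\begin{equation}\label{eq:sum}
V_N-V_2\le-\mu\sum_{k=2}^{N-1}B_k\Phi_k(\ell_{k+1}-\ell_k)+O(\mu).
\end{equation}

If $f_N<\mu$, then $f_N\le c_0s$ for small $\mu$ and we are done. Otherwise \eqref{eq:standard} gives $2\mu^2\le\norm{\bg_k}^2\le1$ for $k\le N$, so $|\ell_k|\le2\log(1/\mu)$. The sequence $B_k\Phi_k$ is bounded and has total variation $O(1)$, because $\Phi_k$ is monotone and $B'=O(1)$. By summation by parts, the right side of \eqref{eq:sum} is $O(\mu\log(1/\mu))$. By \eqref{eq:bc} and \eqref{eq:Phi2}, $V_N=F_N/s$ and $V_2\le c_0+O(\mu)$. Therefore
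\begin{equation}\label{eq:middle}
f_N\le\bigl(1+O(\mu\log(1/\mu))\bigr)\,c_0\bigl(1-\sqrt{1-q}\bigr).
\end{equation}

\paragraph{The remaining ranges.}
If $q>1-\delta$, then \eqref{eq:f2} gives
\[
f_N\le c_0\le\frac{c_0(1-\sqrt{1-q})}{1-\sqrt\delta} .
\]
If $q<\delta$ and $\mu$ is small, there is an $m$ with $2\le m<N$ and $\rho^{2m}\in[\delta,2\delta]$. Apply \eqref{eq:middle} at iteration $m$ and Theorem~\ref{th:rate} afterwards:
\[
f_N\le\frac{(1+o(1))\,c_0\,q}{1+\sqrt{1-\rho^{2m}}}
\le\frac{(1+o(1))\,c_0\,q}{2(1-\delta)}
\le\frac{1+o(1)}{1-\delta}\,c_0\bigl(1-\sqrt{1-q}\bigr).
\]
These estimates are uniform in $N$, and $\delta$ is arbitrarily small. The proof of Theorem~\ref{th:main} is complete. \qed

\subsection{Remarks on Theorem \ref{th:main} and its proof}\label{sec:remarks}

In the first two remarks, $\kappa\le\frac12$, $\norm{\bx_0}=1$ and $m=\min\{N,\lfloor1/\kappa\rfloor\}$, so that $\rho^{-2m}\le81$.

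\begin{itemize}
\item \emph{Predetermined steps do much better.} A step of length $2/(1+\mu)$ multiplies the distance to the minimizer by at most $\rho$ \cite[Theorem 2.1.15]{Nes04}. From distance $R$, $m$ steps of length $1$ give a gap of at most $R^2/(4m+2)$ \cite{DT14}. So $N-m$ steps of the first kind, followed by $m$ of the second, give $f_N\le81\rho^{2N}/(4m+2)$. By Corollary~\ref{cor:main}, this is $O(W_N/m)$.

\item \emph{Quadratics are far from the worst case.} If $f$ is quadratic with Hessian $H$, the Cauchy--Schwarz inequality gives $\gamma_k=\norm{\bg_k}^2/\bg_k^\T H\bg_k\le\bg_k^\T\bx_k/\norm{\bg_k}^2$. Hence $\norm{\bx_k}$ is nonincreasing, and $f_k+f_{k+1}\le(\bg_k+\bg_{k+1})^\T\bx_k\le\sqrt{2G_k}$. It follows that $f_k-f_{k+1}\ge G_k\ge2f_kf_{k+1}$, so $f_m\le1/(2m+2)$. Theorem~\ref{th:rate} then gives $f_N\le81\rho^{2N}/(2m+2)$, which is again $O(W_N/m)$.

\item \emph{The limit $\mu=0$.} The proof of \eqref{eq:f2} does not use strong convexity. Letting $\kappa\to0$ in Theorem~\ref{th:main} therefore shows that the supremum \eqref{eq:W}, taken over smooth convex functions with a minimizer and over all runs of the method, equals $c_0$ for every $N\ge2$.

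\item \emph{Why the constant halves.} By \eqref{eq:key}, the method can increase $E_k$ only by giving up at least as much of $F_k$. On the slowest zigzag, $E_k$ and $F_k$ are asymptotically equal, so only half of the budget \eqref{eq:Phi2} is left for the gap. The cancellation behind \eqref{eq:key} needs the step to be parallel to the gradient, which is exactly the constraint that $U_N$ omits.
\end{itemize}

\section{Extension to noisy search directions}\label{sec:noisy}

Let $W_N^\varepsilon(\kappa)$ be the supremum \eqref{eq:W} for the noisy method. It is taken over all dimensions, and also over all admissible choices of the directions.

\begin{theorem}\label{th:noisy}
Fix $\varepsilon\in(0,1)$, and let $c_\varepsilon$ be given by \eqref{eq:c}. As $\kappa\to0$ and $N\to\infty$, with no relation imposed between the two,
\[
W_N^\varepsilon(\kappa)=(1+o(1))\,c_\varepsilon\,\rho_\varepsilon^{2N}.
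\]
The lower bound holds as $\kappa\to0$ uniformly in $N\ge2$.
\end{theorem}

Since $c_\varepsilon\to c_0$ as $\varepsilon\to0$, the limiting constant for $N\gg1/\kappa$ is discontinuous at $\varepsilon=0$. It equals $c_0/2$ without noise, and tends to $c_0$ as the noise vanishes.

\subsection{The upper bound}

If $\bg^\T\bg'\le\varepsilon\norm{\bg}\norm{\bg'}$, then completing squares gives
\begin{equation}\label{eq:squares}
\norm{\bg-\bg'}^2\ge\sigma^2\norm{\bg}^2,\qquad
\norm{\bg-\bg'}^2\ge\sigma\bigl(\norm{\bg}^2-\norm{\bg'}^2\bigr).
\end{equation}
Let $\norm{\bx_0}=1$ and $1\le m\le N$. By \eqref{eq:noisyrel} and \eqref{eq:convex}, $f_k-f_{k+1}\ge\frac12\norm{\bg_k-\bg_{k+1}}^2$. Since $f_1\le\frac12$, the first inequality in \eqref{eq:squares} yields a $k\in\{1,\ldots,m\}$ with $\norm{\bg_k}^2\le1/(\sigma^2m)$. By the second, the sequence $f_j-\frac\sigma2\norm{\bg_j}^2$ is nonincreasing. So \eqref{eq:opening} gives $f_m\le f_k\le c_\varepsilon+1/(2\sigma m)$, and Theorem~\ref{th:rate} gives
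\[
W_N^\varepsilon(\kappa)\le\Bigl(c_\varepsilon+\frac1{2\sigma m}\Bigr)\rho_\varepsilon^{2(N-m)} .
\]
The choice $m=\min\{N,\lceil\kappa^{-1/2}\rceil\}$ proves the upper bound.

\subsection{The lower bounds in Theorems \ref{th:noisy} and \ref{th:sdp}}\label{sec:drift}

One construction serves for both theorems. It tilts many steps slightly in a common direction. The displacements in that direction add up, while the loss in objective value is quadratic in each step length and becomes negligible.

\paragraph{Parameters.}
For Theorem~\ref{th:noisy}, fix $\theta\in[0,\varepsilon)$. For Theorem~\ref{th:sdp}, take $\theta=\varepsilon=0$. In this subsection $\sigma=\sqrt{1-\theta^2}$ and $\beta=(1+\sigma)/2$. Fix $z\in(0,1)$ and $\eta>0$, and define $a>b>0$ by
\[
b=za,\qquad a^2-\beta b^2=\tfrac12+2\eta .
\]
Since $1-\beta<1-\beta z^2$, we may take $\eta$ so small that $(1-\beta)a^2\le\frac12$. We will next choose $M$ large, and only then let $\mu\to0$.

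\paragraph{The polygon.}
Let $M\ge4$ and $\delta=M^{-2/3}$. The $M\times M$ matrix $(\theta^{|i-j|})$ is positive definite, since its leading principal minors are powers of $1-\theta^2$. Hence, for some small $\tau\in(0,\sigma^2/3]$, there are unit vectors $\bu_0,\ldots,\bu_{M-1}\in\R^{M+2}$ with
\[
\bu_i^\T\bu_j=\begin{cases}\theta^2-\tau&\text{if }|i-j|=2,\\ \theta^{|i-j|}&\text{otherwise.}\end{cases}
\]
Let $\bv,\bw$ be orthonormal and orthogonal to all the $\bu_i$. Put
\[
\bX_k=\frac kM\bv-\delta\sum_{i<k}(\bu_i-\theta\bu_{i+1})\quad(k<M),\qquad
\bX_M=\bX_{M-1}-(\bu_{M-1}^\T\bX_{M-1})\bu_{M-1}.
\]
For $j,k<M$, summing the inner products gives
\begin{equation}\label{eq:walls}
\frac{\bu_k^\T(\bX_k-\bX_j)}\delta\quad
\begin{cases}
=0&\text{if }j=k-1,\\
=\tau&\text{if }j=k-2,\\
=(1-\theta)\tau&\text{if }j\le k-3,\\
\ge\sigma^2-\tau&\text{if }j>k .
\end{cases}
\end{equation}
In particular $\bX_{M-1}-\bX_M=\delta(1-\theta)\tau\bu_{M-1}$. So $\bu_k^\T(\bX_k-\bX_M)$ is positive for $k=M-1$, and it is at least $\delta(\sigma^2-\tau-\tau^2)>0$ for $k<M-1$.

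The absolute row sums of the Gram matrix of the $\bu_i$ are bounded independently of $M$. Therefore, as $M\to\infty$,
\begin{equation}\label{eq:thin}
\max_{k\le M}\Bigl\lVert\bX_k-\frac kM\bv\Bigr\rVert=O(\delta\sqrt M)\to0,\qquad
\sum_{k<M}\norm{\bX_k-\bX_{k+1}}^2\le M\delta^2+\frac1M\to0 .
\end{equation}

\paragraph{The gradients.}
Let $t=\theta/(1+\sigma)<1$, which satisfies $1+t^2-2\theta t=\sigma(1-t^2)$. Put
\[
\bg_0=a\bu_0,\qquad \bg_1=b\bu_1,\qquad \bg_k=(bt^{k-1}+1/M)\bu_k\quad(2\le k<M),\qquad \varphi_M=\tfrac12+\eta .
\]
Let $\bp$ be given by Lemma~\ref{lem:first} with $\theta$ in place of $\varepsilon$, so that $\norm{\bp}^2=(\frac12+2\eta)/\psi_\theta(z)$. Condition (i) of Lemma~\ref{lem:glue} was checked above.

As $M\to\infty$, the sequence $(\norm{\bg_k})_{1\le k<M}$, extended by zeros, tends to $(bt^{k-1})_{k\ge1}$ in $\ell^2$. Hence $\sum_{k=1}^{M-1}\norm{\bg_k-\bg_{k+1}}^2\to\sigma b^2$, with $\bg_M$ read as $\zero$. By \eqref{eq:thin}, $\varphi_1\to\frac12+\eta+\frac\sigma2b^2$. So the right side of (ii) tends to $a^2-\eta$ for $k=1$, and to $2a^2-\bg_0^\T\bg_1-\eta$ for $k=0$. By \eqref{eq:first}, condition (ii) holds for large $M$.

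We also claim that, for large $M$,
\begin{equation}\label{eq:level}
\varphi_j-\tfrac12\norm{\bg_j}^2\ge\tfrac12\norm{\bX_j}^2\qquad(0\le j<M).
\end{equation}
Telescoping the second inequality of \eqref{eq:squares}, with $\theta$ in place of $\varepsilon$, shows that the left side is at least $\frac12+\eta-(1-\beta)\norm{\bg_j}^2$. For $j\le\sqrt M$ this is at least $\eta$, because $\norm{\bg_j}\le a$, while $\bX_j\to\zero$ uniformly. For $j>\sqrt M$ it tends uniformly to $\frac12+\eta$, while $\norm{\bX_j}\le1+o(1)$. This proves \eqref{eq:level}.

Fix $M$ so large that (ii) and \eqref{eq:level} hold. If $\varepsilon>0$, also require $\theta^2+M^{-2/3}\le\varepsilon^2$.

\paragraph{The iterates.}
Let $\omega=\sqrt{(1-\varepsilon)/(1+\varepsilon)}$ and $Q(\bx)=\frac\mu2\norm{\bx}^2+\frac{1-\mu}2(\bw^\T\bx)^2$. Put
\[
\by_k=\bp+\bX_k/\sqrt\mu\quad(k<M),\qquad
\by_M=\by_{M-1}-(\bu_{M-1}^\T\by_{M-1})\bu_{M-1},\qquad
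\zeta=\mu\omega\norm{\by_M},
\]
and define
\[
\bx_k=\by_k+\zeta\bw\quad(k<M),\qquad
\bx_{M+i}=\rho_\varepsilon^i\bigl(\by_M+(-1)^i\zeta\bw\bigr)\quad(i\ge0).
\]
Since $\zeta=O(\sqrt\mu)$, conditions (iii) and (iv) hold; the orthogonality in (iii) is the first case of \eqref{eq:walls}. By strong convexity, the left side of (v) is at most $Q(\bx_j)=\frac12\norm{\bX_j}^2+o(1)$. So (v) follows from \eqref{eq:level}. Let $f$ be given by Lemma~\ref{lem:glue} for the index $\max\{N,M\}$.

We now check that the steps are admissible.
\begin{itemize}
\item For $k\le M-2$, the step is parallel to $\bd_k=\norm{\bg_k}(\bX_{k+1}-\bX_k)/\delta$. We have $\bg_{k+1}^\T\bd_k=0$ and $\norm{\bd_k+\bg_k}^2=(\theta^2+M^{-2/3})\norm{\bg_k}^2$. If $\varepsilon>0$, this is a step of the noisy method. If $\theta=\varepsilon=0$, it satisfies \eqref{eq:orth}.

\item For $k=M-1$, the step is parallel to $\bg_{M-1}$, and this vector is orthogonal to $\nabla Q(\bx_M)=\mu\by_M+\zeta\bw$. So it is a gradient step with exact line search.

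\item For $k\ge M$, the points follow the zigzag of \cite[Example 5.2]{dKGT17}. In the orthonormal basis $(\by_M/\norm{\by_M},\bw)$, the gradient, the step and the next gradient are parallel to $(1,\pm\omega)$, $(\omega,\pm1)$ and $(1,\mp\omega)$ respectively. The last two are orthogonal, and the cosine between the first two is $2\omega/(1+\omega^2)=\sqrt{1-\varepsilon^2}$. So the projection of $-\bg_k$ on the direction of the step is an admissible $\bd_k$.
\end{itemize}

Thus the sequence is a run of the noisy method if $\varepsilon>0$, and it satisfies \eqref{eq:orth} if $\varepsilon=0$. In both cases $f_k$ is nonincreasing, and $f_{M+i}=\rho_\varepsilon^{2i}Q(\bx_M)$. Moreover $Q(\bx_M)\to\frac12\norm{\bX_M}^2\ge\frac12(1-1/M)^2$. Consequently, as $\mu\to0$ and uniformly in $N$,
\[
\frac{f_N}{\norm{\bx_0}^2}\ge(1-o(1))\,\frac{(1-1/M)^2}{1+4\eta}\,\psi_\theta(z)\,\rho_\varepsilon^{2N}.
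\]
We can take $\psi_\theta(z)$ arbitrarily close to $c_\varepsilon$, then $\eta$ arbitrarily small, and then $M$ arbitrarily large. This completes the proofs of Theorems~\ref{th:noisy} and~\ref{th:sdp}. \qed

\section{Concluding remarks}

The bound \eqref{eq:known} combines two inequalities that are tight at very different starting points. The initial gap is largest in directions of curvature $L$, whereas the slow zigzag runs close to a direction of curvature $\mu$. Our examples show that a non-quadratic function can lead exact line search from the first situation to the second in two iterations, while keeping a constant fraction of the gap. For this reason the estimate obtained from \cite{dKGT17} can be improved by no more than a constant factor.

The authors of \cite{dKGT17} point out that their semidefinite program describes a whole class of methods, and that its tightness for exact line search rests on a matching example. Theorem~\ref{th:sdp} shows that no such example exists under a distance constraint when $\kappa$ is small and $N$ is at least of order $1/\kappa$. In that regime, a sharp proof must use more than the interpolation inequalities and the relations \eqref{eq:orth}.

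Our formulas are asymptotic, and we have not determined $W_N(\kappa)$ exactly for a given $\kappa>0$. The dimension of the example in Section~\ref{sec:drift} does not depend on $\kappa$ or $N$, but it grows as the constant approaches $c_\varepsilon$. We do not know whether Theorem~\ref{th:noisy} holds in a fixed dimension.

\end{document}
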